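# Minimal lottery designs at long odds: the size up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lottery draws $p$ of $n$ balls, and a ticket naming $k$ balls wins if it matches at least $t$ of them. Suppose that one ticket wins with probability $0<\pi\le 1/4$. We prove that the least number of tickets which guarantees a win is $\min(p,n-p)/\pi$, to within a factor $O(\log\frac1\pi\,\log\log\frac1\pi)$ in either direction, uniformly in all four parameters.

## 1. Introduction

Let $X$ be a set of $n$ vertices. A family of $j$ subsets of $X$, each of order $k$, is an *$(n,k,p,t;j)$-lottery design* if every $p$-subset of $X$ shares at least $t$ vertices with some member of the family. For a gambler, the vertices are balls and the family is a bundle of tickets that wins whichever $p$ balls are drawn. We write $L=L(n,k,p,t)$ for the least possible $j$, and we ask how large it is when all four parameters may vary.

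Cushing and Stewart [CS], building on [BvR], computed $L(n,6,6,2)$ for $32\le n\le70$. In each case the minimum is attained by a disjoint union of $p-1$ covering designs. Such unions suggest that, at given odds, the price of certainty is proportional to the number of balls drawn.

Let $\pi$ be the probability that one ticket wins against a uniformly random draw. Counting and random choice give
$$\frac1\pi\le L\le\frac{1+\log\binom np}{\pi}.\tag{1}$$
Sharper results are known for $t=2$ [HOS, FSZ], for covering designs, where $p=t$ [Röd], and for Turán systems, where $k=t$ [dC, FR, Sid97, Pik, LP]. Sidorenko [Sid23] proved that $L/\binom nt$ converges for fixed $k,p,t$. When $k=p=n/2$, Spencer's discrepancy theorem [Spe] applies, but it loses a constant factor in the exponent of $\pi$.

Write $\bar p=\min(p,n-p)$ and $\bar k=\min(k,n-k)$. Let $\mu=kp/n$ and $\sigma^2$ be the mean and variance of the number of matches on one ticket, and put
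$$\Delta=t-\mu,\qquad \kappa=2+\min\{\Delta,\ \Delta^2/\sigma^2\}.$$

**Main Theorem.** *There are absolute constants $c,C>0$ such that, whenever $0<\pi\le1/4$,*
$$\frac c\kappa\cdot\frac{\bar p}{\pi}\ \le\ L(n,k,p,t)\ \le\ C\kappa\log\kappa\cdot\frac{\bar p}{\pi}.$$
*Moreover $\kappa\le t+2$ and $\kappa\le C\log(1/\pi)$.*

In this range, therefore, $L$ has order exactly $\bar p/\pi$ if either $t$ or $1/\pi$ is bounded. The factor $1/\kappa$ cannot be improved in general: for fixed $k\ge p=t$, Rödl's theorem gives $L\sim1/\pi$ as $n\to\infty$.

We claim nothing new for $k=t$. There, as $n\to\infty$, our lower bound is de Caen's up to a constant, and at $p=t^2$ our upper bound has the order of the one in [Sid97]. (The preprint [A] improves de Caen's leading constant.) The theorem extends this level of precision to every ticket size and every number of balls.

The method also handles targets close to the mean.

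**Theorem 1.1.** *There are absolute constants $\Delta_0,c,C>0$ such that, whenever $\Delta_0\le\Delta\le2\sigma$,*
$$c\,\Delta^2\,n/\bar k\ \le\ L(n,k,p,t)\ \le\ C(\Delta^2+\log\bar k)\,n/\bar k .$$

These bounds have the same order once $\Delta^2\ge\log\bar k$. Since $\Delta\ge2\sigma$ implies $\pi\le1/4$, the two theorems together cover all $t$ with $\mu+\Delta_0\le t\le\min(k,p)$.

We draw two consequences from the Main Theorem. The first says what a given budget buys.

**Corollary 1.2.** *If $j/\bar p\to\infty$ and $\log(j/\bar p)=o(\sigma^2)$, then the largest number of matches that $j$ tickets can guarantee is*
$$\mu+(1+o(1))\,\sigma\sqrt{2\log(j/\bar p)}.$$

The second shows that the structure found in [CS] is far from optimal for large $t$, whatever the ticket size. For $k=t$ this phenomenon is known [FR, Sid97].

**Corollary 1.3.** *Fix $k\ge t\ge2$ and $p\ge2t-1$, and let $n$ be sufficiently large. A lottery design which is a disjoint union of $(a_i,k,t)$-covering designs, with $\sum a_i=n$, has at least $c\,2^tt^{-3}L(n,k,p,t)$ blocks, where $c>0$ is absolute.*

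### The linear programming model

The Main Theorem requires a construction and a lower bound. The construction takes disjoint unions of blown-up random designs, and borrows from [FR] and [Sid23].

For the lower bound we are given too few tickets and must find a draw that defeats them all. We allow fractional draws, impose one linear constraint for each ticket, and maximise a random linear objective. The objective is distributed so that the gradient of its negative log-density is a centred, uniformly random draw. Integration by parts then shows that only $O(j\pi)$ constraints are tight on average, however the tickets overlap. So the optimum has few fractional coordinates. We round these in stages, giving up a few balls at each stage to make room for the rounding errors.

Random objectives and projections were used for discrepancy by Eldan and Singh [ES] and Rothvoss [Rot], and rounding in stages is the scheme of [Spe]. The closest earlier result is that of Li, Schramm and Zhou [LSZ]. They use a linear program followed by rounding to reach the analogous threshold for independent Gaussian constraints. Our tickets are arbitrary and may be very sparse. The count of tight constraints in Lemma 3.8 was suggested by the Coxeter–Few–Rogers bound for sphere coverings [CFR].

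*Remark 1.4.* For the UK lottery studied in [CS] we have $(n,k,p,t)=(59,6,6,2)$ and $\pi\approx0.108$. Thus $p/\pi\approx55$, while $L=27$. Our constants are not optimised, and we do not improve any tabulated value.

## 2. Definitions and notation

Throughout, $1\le k,p\le n-1$ and $q=p/n$. We write $u\ll v$ or $v\gg u$ if $u\le Cv$ for an absolute constant $C$, and $u\asymp v$ if $u\ll v\ll u$. Also $u_+=\max(u,0)$, $(u)_s=u(u-1)\cdots(u-s+1)$ and $[m]=\{1,\dots,m\}$.

The members of a design are its *blocks*. In constructions we permit blocks of order less than $k$, since they can be enlarged. An *$(n,k,t)$-covering design* is a lottery design with $p=t$, where $n\ge k\ge t$. For $x\in\mathbb R^X$ and $S\subseteq X$ put $x(S)=\sum_{v\in S}x_v$. A coordinate is *fractional* if it lies in $(0,1)$.

The number $M$ of matches on one ticket has the hypergeometric law $\mathrm{Hyp}(n,k,p)$, which is symmetric in $k$ and $p$. We have $\pi=\mathbb P(M\ge t)$ and $\sigma^2=kp(n-k)(n-p)/(n^2(n-1))$. Hence
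$$\frac{\bar k\bar p}{4n}\le\sigma^2\le\frac{\bar k\bar p}{n}=\min\{\mu,\ k-\mu,\ p-\mu,\ n-k-p+\mu\}.\tag{2}$$

*Remarks 2.1.* (i) Complementing both blocks and draws replaces $(k,p,t)$ by $(n-k,n-p,n-k-p+t)$. This preserves $L,\pi,\Delta,\sigma,\bar k,\bar p$ and the law of $M-\mu$. So we may assume either $k\le n/2$ or $p\le n/2$, as we please.

(ii) By [VM], $M$ is distributed as a sum of $k$ independent Bernoulli variables. Its tail function is therefore log-concave, and Bernstein's inequality applies to it. The Berry–Esseen theorem applies with error at most $1/\sigma$. We also use the theorem of [JS] that if such a sum has an integer mean, then the mean is a median.

## 3. Preliminaries

### 3.1. Tails

**Lemma 3.1.** *Suppose $0<\pi\le3/8$, and put $\rho=\log(\mathbb P(M\ge t-1)/\pi)$. Then:*

1. *$\Delta\ge1/8$ and $\sigma\le72\Delta$;*
2. *$\kappa\ll\log(1/\pi)$;*
3. *$\mathbb P(M\ge s)\le\pi e^{\rho(t-s)}$ for all real $s$, and $\rho\Delta\gg\log(1/\pi)$;*
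4. *if $\Delta\le\sigma^2/1000$, then $\rho\ll\Delta/\sigma^2$.*

*Proof.* Lowering the Bernoulli parameters until the mean is $\lfloor\mu\rfloor$ shows that $\mathbb P(M\ge\lfloor\mu\rfloor)\ge1/2$. So $\Delta>0$. Raising them until the mean is $t$ changes the sum with probability at most $\Delta$, so $\pi+\Delta\ge1/2$. Berry–Esseen gives $\pi\ge1/2-(\Delta+1)/\sigma$. This proves (1), and (2) follows from Bernstein's inequality.

The first assertion of (3) follows from log-concavity. At $s=\lfloor\mu\rfloor$ it gives $\rho(\Delta+1)\ge\log(1/(2\pi))$, and hence the second.

For (4), put $\varepsilon=10\Delta/\sigma^2$. We have $(k-\mu)(p-\mu)=\mu(n-k-p+\mu)$, and all four factors are at least $\sigma^2$. For integers $t-1\le s\le t+\Delta$ we have $s+1-\mu\le10\Delta$, so
$$\frac{\mathbb P(M=s+1)}{\mathbb P(M=s)}=\frac{(k-s)(p-s)}{(s+1)(n-k-p+s+1)}\ge1-4\varepsilon .$$
Summing gives $\pi/\mathbb P(M=t-1)\gg\min(\Delta,1/\varepsilon)$, which is $\gg\sigma^2/\Delta$ by (1). Finally, $\rho\le\mathbb P(M=t-1)/\pi$. ∎

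### 3.2. Upper bounds

**Lemma 3.2.** *If $n=\sum n_i$ with each $n_i\ge k$, then $L(n,k,p,t)\le\sum_iL(n_i,k,\lceil qn_i\rceil,t)$.*

*Proof.* Divide $X$ into parts of orders $n_i$. Every draw has at least $qn_i$ vertices in the $i$th part for some $i$. ∎

**Lemma 3.3.** *There is an absolute constant $A_0$ with the following property. Suppose $A\ge A_0$, $2k\le n'\le n$, $|p'-qn'|\le2$ and $n'q(1-q)\ge A^2$. If $M'\sim\mathrm{Hyp}(n',k,p')$ and $|s-\mu|\le A$, then $\mathbb P(M'=s)\gg\mathbb P(M=s)$.*

*Proof.* Let $b(N,r)=\binom Nrq^r(1-q)^{N-r}$. Then
$$\mathbb P(M'=s)=b(k,s)\,\frac{b(n'-k,p'-s)}{b(n',p')},$$
and likewise for $M$. Suppose $V=Nq(1-q)$ is large. Stirling's formula gives $b(N,r)\ll V^{-1/2}$ for all $r$, and $b(N,r)\gg V^{-1/2}$ when $|r-Nq|\le2\sqrt V$. Hence $\mathbb P(M'=s)\gg b(k,s)\gg\mathbb P(M=s)$. ∎

When the vertices are grouped into $m$ classes, a draw induces a *$p$-weighting* of $[m]$, that is, an assignment of non-negative integers with sum $p$.

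**Lemma 3.4.** *Fix a $p$-weighting of $[m]$, where $p\le m$, and a $p$-set $P\subseteq[m]$ containing its support. Let $S$ be a uniformly random $k_0$-subset of $[m]$, with weight $W$. Conditionally on $|S\cap P|=s$:*

1. *$W\ge s$ with probability at least $1/(p-s+1)$;*
2. *if some weight exceeds $1$, then $W>s$ with probability at least $\min(s,p-s)/(40p)$, and otherwise $W=s$.*

*Proof.* Part (1) is Markov's inequality for $p-W$.

For (2) we use the fourth moment method [Ber]. We may assume that $r=\min(s,p-s)>0$ and that some weight exceeds $1$. Put $\alpha=r/p$, and let $\Sigma=\sum_{i\in P}(w_i-1)^2$, where the $w_i$ are the weights. Up to sign, $Z=W-s$ is a sum of $r$ of the numbers $w_i-1$, sampled without replacement. So $\mathbb EZ=0$ and
$$\mathbb EZ^2=\frac{r(p-r)}{p(p-1)}\Sigma\ge\frac{\alpha\Sigma}2.$$
Sampling with replacement can only increase the expectation of a convex function of the sum [Hoe, Thm. 4]. Hence $\mathbb EZ^4\le(\alpha+3\alpha^2)\Sigma^2\le5\alpha\Sigma^2/2$.

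Now $(\mathbb EZ^2)^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4$ and $(\mathbb E|Z|)^2=4(\mathbb EZ_+)^2\le4\,\mathbb EZ^2\,\mathbb P(Z>0)$. Therefore $\mathbb P(Z>0)\ge(\mathbb EZ^2)^2/(4\mathbb EZ^4)\ge\alpha/40$. ∎

**Lemma 3.5.** *Let $p\le m$. Suppose every $p$-weighting of $[m]$ gives a random $k_0$-subset weight at least $t$ with probability at least $\varepsilon>0$. Then there are $O(\varepsilon^{-1}p\log(2m/p))$ subsets of order $k_0$ such that every $p$-weighting gives one of them weight at least $t$.*

*Proof.* Choose the subsets independently, and take a union bound over the $\binom{m+p-1}p\le(2em/p)^p$ weightings. ∎

**Proposition 3.6.** *If $1\le t\le\min(k,p)$ and $n\ge100kp^2$, then $L\ll pt\log(2p)/\pi$.*

*Proof.* We have $\pi\le\binom pt(k)_t/(n)_t\le(pk/n)^t$. If $t=1$ then $\lceil n/k\rceil$ blocks suffice, so assume $t\ge2$.

Put $w=\max(1,\lfloor k/t^2\rfloor)$ and $k_0=\lfloor k/w\rfloor$. Then $t\le k_0\le2t^2$ and $(k_0)_tw^t\gg(k)_t$. The latter is trivial if $w=1$, and otherwise the left side is at least $(k-tw)^t\ge k^t/4$.

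Let $m_0=(20tp)^t$. If $n/w\le2k_0m_0$, put $Q=1$. Otherwise let $Q$ be the largest power of $2$ not exceeding $n/(wm_0)$, so that $Q>k_0$. Put $m=\lceil n/(Qw)\rceil$. In both cases
$$m\ge100k_0p^2,\qquad\log m\ll t\log(2p),$$
and $m\ge m_0$ if $Q>1$. Divide $X$ into $m$ classes, each consisting of $Q$ possibly empty pieces of order at most $w$.

Put $\varepsilon_s=\frac12\binom ps(k_0)_s/(m)_s$. As $pk_0/m\le1/2$, a $\mathrm{Hyp}(m,k_0,p)$ variable equals $s$ with probability at least $\varepsilon_s$. Since $(m)_t\le2(n/(Qw))^t$ and $(n)_t\ge n^t/2$, we have $\varepsilon_t\gg Q^t\pi$. Also $\varepsilon_{t-1}/\varepsilon_t\ge m/(pk_0)\ge100p$.

Apply Lemma 3.4(2), with $s=t-1$ if some weight exceeds $1$ and with $s=t$ otherwise. It shows that Lemma 3.5 applies with $\varepsilon=\varepsilon_t$. We obtain a family $\mathcal S$ of $k_0$-sets of classes with
$$|\mathcal S|\ll\frac{pt\log(2p)}{Q^t\pi}.$$
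If $Q=1$, the unions of the classes in each member of $\mathcal S$ form the required design.

Suppose $Q>1$. Label the pieces of each class by $\mathbb F_Q$. For each $S\in\mathcal S$, assign distinct field elements to the classes in $S$. A polynomial of degree less than $t$ then selects, by evaluation, one piece from each of these classes. Take the union of the selected pieces as a block. By interpolation, these $Q^t|\mathcal S|$ blocks deal with every draw whose vertices lie in distinct classes.

It remains to cover all $t$-sets having two vertices in one class. Since $k<Qw\le2n/m$, each class can be cut into at most $h=6tn/(km)$ chunks of order at most $k/t$. Take as blocks all unions of two chunks from one class and $t-2$ arbitrary chunks, with repetition allowed. Their number is at most
$$mh^2(mh)^{t-2}=(6tn/k)^t/m\le(n/(kp))^t\le1/\pi.\qquad∎$$

**Proposition 3.7.** *Fix $C_0\ge16A_0$. Suppose that $\Delta\ge1/16$, that $\bar p\le C_0\Delta^2$, and that $\pi_0=\mathbb P(t\le M\le\mu+C_0\Delta)$ is positive. Then $L\ll\bar p\,\kappa\log\kappa/\pi_0$, where the constant depends only on $C_0$.*

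*Proof.* Assume $p\le n/2$, and put $A=C_0\Delta$.

Suppose first that $n\ge100\bar kp^2$. If $k>n/2$, then $\Delta\le p-\mu=\bar kp/n\le1/100$, which is false. So $k=\bar k$ and $\sigma^2\le\mu\le1/100$. Then $\kappa=2+\Delta\ge t$ and $p\ll\kappa^2$, and Proposition 3.6 gives the result.

Otherwise $\sigma^2\gg1/p\gg\Delta^{-2}$ by (2). It follows that $\Delta^2/\sigma^2\ll\kappa^4$, since either $\Delta^2/\sigma^2\le\kappa$ or $\Delta\le\kappa$. With $\beta=k/n$, put
$$m_0=\Big\lceil\max\Big\{2p,\frac{A^2}{\beta(1-\beta)}\Big\}\Big\rceil,\quad w=\max(1,\lfloor n/m_0\rfloor),\quad m=\lceil n/w\rceil,\quad k_0=\lfloor k/w\rfloor .$$
Then $m\le2m_0\ll p\kappa^4$. Divide $X$ into $m$ classes of order at most $w$, and let $M_0\sim\mathrm{Hyp}(m,k_0,p)$. We have
$$\mathbb P(t\le M_0\le\mu+A)\gg\pi_0.$$
This is trivial if $w=1$. Otherwise it is Lemma 3.3 with the roles of $k$ and $p$ exchanged.

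We claim that for $t\le s\le\min(p,\mu+A)$, Lemma 3.4 gives $W\ge s$ with conditional probability $\gg1/\kappa$. By (2), $s\ge\sigma^2+\Delta$ and $p-s\ge\sigma^2-A$.

- If $p-s\le A$, then $\sigma^2\le2A$. So $\kappa\gg\Delta$, and part (1) suffices.
- If $p-s>A$, then $\min(s,p-s)\gg\sigma^2+\Delta$. Part (2) gives probability $\gg(\sigma^2+\Delta)/\Delta^2\gg1/\kappa$.

Hence Lemma 3.5 applies with $\varepsilon\gg\pi_0/\kappa$. The corresponding unions of classes form the design. ∎

### 3.3. Constraints and rounding

Let $K$ be a polytope in a Euclidean space, with $0$ in its interior. Put $h(g)=\max_{x\in K}\langle g,x\rangle$, and choose $g$ with density proportional to $e^{-h(g)}$. Almost surely the maximum is attained at a unique vertex $Y=\nabla h(g)$. We call $Y$ the *random vertex* of $K$.

**Lemma 3.8.** *Let $a_1,\dots,a_j$ be vectors and let $\eta>0$. Let $T$ be a random variable, independent of $Y$, with a density on $[1/2,1]$ and distribution function $F$. Put*
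$$\Phi=\frac4{\eta^2}\sum_{i=1}^j\mathbb E\Big(\frac{\langle a_i,Y\rangle}T-1+\eta\Big)_+^2 .$$
*Then there is a point $y$, in a face of $K$ of some dimension $d$, such that $\langle a_i,y\rangle\le1$ for all $i$ and*
$$d+\sum_iF(\langle a_i,y\rangle)\le2\Phi .$$

*Proof.* Take independent copies $T_1,\dots,T_j$ of $T$, independent of $g$. Let
$$P=\{x\in K:\langle a_i,x\rangle\le T_i\text{ for all }i\},$$
and define $P_i$ in the same way but without the $i$th constraint. Since $P_i$ is independent of $T_i$, almost surely no vertex $v$ of $P_i$ has $\langle a_i,v\rangle=T_i$. Almost surely, too, $\langle g,\cdot\rangle$ has unique maximisers $y$ on $P$ and $y^i$ on $P_i$.

Call $i$ *active* if $\langle a_i,y^i\rangle>T_i$. If $i$ is not active, then $y=y^i$ and the $i$th constraint is slack at $y$. As $y$ is a vertex of $P$, it lies in a face of $K$ whose dimension is at most the number of active indices. Also $\langle a_i,y\rangle\le\langle a_i,y^i\rangle$ whether or not $i$ is active, so
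$$\mathbb EF(\langle a_i,y\rangle)\le\mathbb EF(\langle a_i,y^i\rangle)=\mathbb P(i\text{ is active}).$$
It therefore suffices to prove that $\sum_i\mathbb P(i\text{ is active})\le\Phi$.

Condition on the $T_i$, and put $b_i=a_i/T_i$. Consider the function
$$\varphi_{i,g}(s)=s+\max_{x\in P_i}\langle g-sb_i,x\rangle\qquad(s\ge0).$$
It is convex and piecewise linear, it is at least $s$, and none of its slopes is zero. So it has a unique minimiser $\lambda_i=\lambda_i(g)$, and $\lambda_i\le h(g)$. Almost surely, $i$ is active exactly when $\lambda_i>0$. From the definition,
$$\lambda_i(g-sb_i)=(\lambda_i(g)-s)_+\qquad(s\ge0).\tag{3}$$

By linear programming duality, there are $\lambda_i^*\ge0$ with
$$\langle g,y\rangle=h\Big(g-\sum_i\lambda_i^*b_i\Big)+\sum_i\lambda_i^*.$$
For each $i$ the right side is at least $\varphi_{i,g}(\lambda_i^*)$, while $\varphi_{i,g}\ge\langle g,y\rangle$ everywhere. Hence $\lambda_i^*=\lambda_i$. The right side is also at least $\langle g,Y\rangle-\sum_i\lambda_i(\langle b_i,Y\rangle-1)$, and $\langle g,y\rangle\le\langle g,Y\rangle$. Therefore
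$$\sum_i\lambda_i(\langle b_i,Y\rangle-1)\ge0.\tag{4}$$

Fix $i$, and put $\gamma(s)=\mathbb P(\lambda_i>s)$ and $S_i=\mathbb E(\langle b_i,Y\rangle-1+\eta)_+^2$. By (3), the set $\{\lambda_i>s\}$ is the translate of $\{\lambda_i>0\}$ by $sb_i$. So $\gamma(s)$ is proportional to $\int_{\{\lambda_i>0\}}e^{-h(g+sb_i)}\,dg$. Since $h$ is Lipschitz and grows linearly, we may differentiate under the integral to get
$$-\gamma'(s)=\mathbb E\big[\langle b_i,Y\rangle\,\mathbf 1_{\lambda_i>s}\big].$$

Suppose $\gamma(0)>0$. Then $\gamma$ is positive and decreases to $0$. Put $\nu=-\gamma'/\gamma\ge0$. Cauchy–Schwarz gives $\nu-1+\eta\le\sqrt{S_i/\gamma}$. Using $\nu-1\le(\nu-1)\nu$, we obtain
$$\begin{aligned}\mathbb E\big[\lambda_i(\langle b_i,Y\rangle-1)\big]&=\int_0^\infty(\nu-1)\gamma\,ds\le\int_0^\infty(\nu-1)(-\gamma')\,ds\\&\le2\sqrt{S_i\gamma(0)}-\eta\gamma(0)\le\frac\eta2\Big(\frac{4S_i}{\eta^2}-\gamma(0)\Big).\end{aligned}$$
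The final bound also holds if $\gamma(0)=0$. Sum over $i$, use (4), and average over the $T_i$. ∎

We shall use two polytopes.

- **(a)** Let $K=\{x\in[0,1]^X:x(X)=p\}-q\mathbf 1$, inside the hyperplane of vectors with sum zero. By symmetry, $Y+q\mathbf 1$ is the indicator of a uniformly random draw. If $y$ lies in a face of dimension $d$, then $y+q\mathbf 1$ has at most $d+1$ fractional coordinates.
- **(b)** Let $K=\prod_v[-x_v,1-x_v]$, with all $x_v\in(0,1)$. The density $e^{-h}$ factorises, and the $Y_v+x_v$ are independent Bernoulli variables with means $x_v$. If $y$ lies in a face of dimension $d$, then $y+x$ has at most $d$ fractional coordinates.

**Lemma 3.9.** *Let $B_1,\dots,B_j\subseteq X$, $x\in[0,1]^X$ and $\theta>0$. Suppose that $x(B_i)\le u$ for all $i$, that $x$ has at most $\Psi$ fractional coordinates, and that $\sum_ie^{\theta(x(B_i)-u)}\le\Psi$. Then some $D\subseteq X$ satisfies*
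$$|D|\ge x(X)-128\,\theta\Psi-16\,\theta^{-1/2},\qquad|D\cap B_i|\le u+12/\theta\quad\text{for all }i.$$

*Proof.* If $64\theta\ge1$, or if $x$ is integral, round $x$ down. Otherwise assume inductively that the lemma holds for $4\theta$.

Let $m_i$ be the sum of the fractional coordinates of $x$ in $B_i$. Obtain $x'$ by multiplying every fractional coordinate by $1-64\theta$. Put $u'=u+9/\theta$ and $s_i=u'-x'(B_i)$, so that
$$\theta s_i=\theta(u-x(B_i))+9+64\theta^2m_i.$$
In particular, $\sum_ie^{-\theta s_i}\le e^{-9}\Psi$.

Apply Lemma 3.8 to the box (b) for the fractional coordinates of $x'$, extending its vectors by zero. Take $\eta=1/2$ and $T$ uniform on $[1/2,1]$. Use the functionals $z\mapsto z(B_i)/s_i$, together with one further functional $z\mapsto-z(X)/64$.

Let $W=Y(B_i)$. The usual bound for centred Bernoulli sums gives $\mathbb Ee^{8\theta W}\le e^{64\theta^2m_i}\le e^{\theta s_i}$. Since $\theta s_i\ge9$, we also have
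$$\Big(\frac W{s_iT}-\frac12\Big)_+^2\le4\Big(\frac W{s_i}-\frac14\Big)_+^2\le4e^{8\theta W-2\theta s_i}.$$
So the $i$th functional contributes at most $64e^{-\theta s_i}$ to $\Phi$. The further functional contributes at most $\Psi/256$, because $Y(X)$ has variance at most $\Psi/4$. Hence $\Phi\le(64e^{-9}+1/256)\Psi\le\Psi/80$.

Let $y$ be the resulting point, and put $x''=x'+y$. Then $x''(B_i)\le u'$ for all $i$, and $x''(X)\ge x(X)-64\theta\Psi-64$. At most $2\Phi\le\Psi/16$ coordinates of $x''$ are fractional. As $F(3/4)=1/2$, at most $4\Phi$ indices have $y(B_i)>3s_i/4$. For the others, $4\theta(x''(B_i)-u')\le-\theta s_i$. Thus
$$\sum_ie^{4\theta(x''(B_i)-u')}\le4\Phi+e^{-9}\Psi\le\Psi/16 .$$

Apply the inductive hypothesis to $x''$, with parameters $4\theta$, $u'$ and $\Psi/16$. It gives a set $D$ with $|D\cap B_i|\le u'+3/\theta=u+12/\theta$ and
$$x(X)-|D|\le96\,\theta\Psi+64+8\theta^{-1/2}.$$
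This suffices, since $\theta^{-1/2}>8$. ∎

## 4. Proof of the main theorem

By Remark 2.1(i) we assume $k\le n/2$. The bound $\kappa\le t+2$ is immediate, and $\kappa\ll\log(1/\pi)$ is Lemma 3.1(2).

### 4.1. The upper bound

By Lemma 3.1 we can take $A$ to be an absolute multiple of $\Delta$ such that $A\ge\max(A_0,2)$ and $\mathbb P(t\le M\le\mu+A)\ge\pi/2$. Put
$$n_0=\Big\lceil\max\Big\{16k,\frac{A^2}{q(1-q)}\Big\}\Big\rceil.$$
By (2) and Lemma 3.1(1), $n_0\bar p/n\ll\Delta^2$. So if $n<n_0$, Proposition 3.7 applies directly.

Otherwise write $n=\sum n_i$ with $n_0\le n_i<2n_0$, and put $p_i=\lceil qn_i\rceil$. Use the subscript $i$ for quantities belonging to $(n_i,k,p_i,t)$. Then
$$\mu\le\mu_i\le\mu+\tfrac1{16},\qquad\bar p_i\asymp n_i\bar p/n\ll\Delta^2,\qquad\sigma_i\asymp\sigma .$$
Hence $1/16\le\Delta/2\le\Delta_i\le\Delta$ and $\kappa_i\asymp\kappa$. Lemma 3.3 gives $\mathbb P(t\le M_i\le\mu_i+A)\gg\pi$. So Proposition 3.7 applies with an absolute $C_0$, and yields
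$$L(n_i,k,p_i,t)\ll\bar p_i\,\kappa\log\kappa/\pi.$$
Since $\sum\bar p_i\ll\bar p$, Lemma 3.2 completes the proof of the upper bound.

### 4.2. The lower bound

Let $B_1,\dots,B_j$ be a lottery design. By (1), $j\pi\ge1$. Call a set *losing* if it meets every block in fewer than $t$ vertices. A losing set has order at most $p-1$.

We begin with a slightly larger draw. Use the subscript $r$ for quantities belonging to $(n,k,r,t)$. Let $p'$ be the largest $r$ with $\pi_r\le3\pi/2$, so that $p\le p'<n$. Use primes in place of the subscript $p'$, and put $\delta=p'-p+1$. Lemma 3.1 applies for all $p\le r\le p'$. In particular,
$$\rho'\Delta'\gg\log(1/\pi),\qquad\text{and so}\qquad\rho'\gg\kappa/\Delta.\tag{5}$$
Let $\Lambda$ be a large absolute constant, to be chosen in Case 2.

**Case 1: $\sigma^2\le\Lambda\Delta$.** Here $\kappa\gg\Delta$, so $\rho'\gg1$. Lemma 3.1(3) then gives $\mathbb E(M'-t+1)_+\ll\pi$.

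Take a random $p'$-set $D$ and, for each $i$, delete $(|D\cap B_i|-t+1)_+$ of its vertices in $B_i$. The result is losing, so at least $\delta$ vertices are deleted. Taking expectations gives $j\pi\gg\delta$.

If we delete $\delta$ random vertices from a $(p+\delta)$-set, then $t$ specified vertices all survive with probability at least $1-t\delta/p$. Hence $\pi\ge(1-t\delta/p)\pi_{p+\delta}$. Since $\pi_{p+\delta}>3\pi/2$, we get $\delta\ge p/(3t)$. Finally, by (2),
$$\frac tp=\frac kn+\frac\Delta p\le\frac{4\sigma^2+\Delta}{\bar p}\ll\frac\kappa{\bar p}.$$
Thus $j\pi\gg\bar p/\kappa$.

**Case 2: $\sigma^2>\Lambda\Delta$.** Here $\kappa=2+\Delta^2/\sigma^2$. For $p\le r\le p'$, the formula for the variance gives
$$|\sigma_r^2-\sigma^2|\le k(r-p)/n=\Delta-\Delta_r\le\Delta.$$
So, for large $\Lambda$, Lemma 3.1 gives $\Delta_r\ge\sigma_r/72\ge1$ and $\rho_r\ll\Delta/\sigma^2$. By this and (5), we can put $\theta=C_1\Delta/\sigma^2$, with $C_1$ absolute and independent of $\Lambda$, so that
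$$\rho_r\le\theta/2\quad(p\le r\le p'),\qquad\rho'\gg\theta,\qquad\theta\Delta'\ge14+2\log(1/\pi).\tag{6}$$
Now fix $\Lambda$ so large that also $\theta\le10^{-4}$.

*The number of spare vertices.* Adding one random vertex to a random $r$-set shows that, for $p\le r\le p'$,
$$\pi_{r+1}=\pi_r+\mathbb P(M_r=t-1)\frac{k-t+1}{n-r}\le\pi_r\Big(1+(e^{\rho_r}-1)\frac kn\Big)\le\pi_re^{\theta k/n}.$$
Here we used $t-1\ge\mu_r$. Since $\pi_{p'+1}>3\pi/2$, it follows that
$$\delta\ge\frac{2n}{5k\theta}.\tag{7}$$

*A nearly integral draw.* Put $u=t-13/\theta$ and $R=\theta(u-\mu')$. By (6), $R\ge1$ and $e^{-R/2}\le\pi$. Let $\xi$ be a standard exponential variable conditioned to be at most $R/2$, and put $T=1-\xi/R$. Then
$$F(v)\ge e^{R(v-1)}-e^{-R/2}\qquad(v\le1).\tag{8}$$

Apply Lemma 3.8 to the polytope (a) for $p'$, with $\eta=1/R$ and the functionals $z\mapsto z(B_i)/(u-\mu')$. Each functional takes at $Y$ a value distributed as $v=(M'-\mu')/(u-\mu')$. As $1/2\le T\le1$,
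$$R\,(v/T-1+\eta)_+\le2\big(\theta(M'-t)+\xi+14\big)_+ .$$
Put $\alpha=\rho'/\theta$, so that $1\ll\alpha\le1/2$. For $w\ge0$, Lemma 3.1(3) gives
$$\mathbb E\big(\theta(M'-t)+w\big)_+^2\le\int_0^\infty2s\,\pi'e^{-\alpha(s-w)}\,ds\ll\pi e^{w/2}.$$
Since $\mathbb Ee^{\xi/2}\le2$, we conclude that $\Phi\ll j\pi$.

Let $y$ be the point supplied by the lemma, and put $x=y+(p'/n)\mathbf 1$. Then $x(X)=p'$, every $x(B_i)$ is at most $u$, and $x$ has at most $2\Phi+1$ fractional coordinates. By (8),
$$\sum_ie^{\theta(x(B_i)-u)}\le2\Phi+j\pi.$$

*Rounding.* As $j\pi\ge1$, Lemma 3.9 applies with $\Psi\ll j\pi$. The set it produces is losing, because $u+12/\theta<t$. Hence
$$\delta\le128\,\theta\Psi+16\,\theta^{-1/2}.$$
By (7) and $\theta\le10^{-4}$, the last term is at most $\delta/2$. Using (7) and (2), we obtain
$$j\pi\gg\frac\delta\theta\gg\frac n{k\theta^2}\gg\frac{n\sigma^2}k\cdot\frac{\sigma^2}{\Delta^2}\gg\frac{\bar p}\kappa .$$
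This proves the Main Theorem. ∎

### 4.3. The corollaries

*Proof of Corollary 1.2.* Fix $0<\varepsilon<1$, and take $t=\lceil\mu+(1\pm\varepsilon)\sigma\sqrt{2\log(j/\bar p)}\,\rceil$. Then $\Delta/\sigma\to\infty$ and $\Delta=o(\sigma^2)$. In this range, Kolmogorov's exponential bounds for sums of bounded independent variables [Kol] give $\log(1/\pi)\sim\Delta^2/(2\sigma^2)$. By the Main Theorem,
$$\log(L/\bar p)\sim(1\pm\varepsilon)^2\log(j/\bar p).$$
So eventually $L>j$ for the plus sign and $L<j$ for the minus sign. ∎

*Proof of Corollary 1.3.* Suppose there are $s$ covering designs. Choosing $t-1$ vertices from each gives a losing set, so $s\le(p-1)/(t-1)$. By convexity, the number of blocks is at least $(1-o(1))s^{1-t}\binom nt/\binom kt$.

On the other hand $\pi\sim\binom pt\binom kt/\binom nt$, so the Main Theorem gives
$$L\ll\frac{t^2\log t}{\binom{p-1}{t-1}}\cdot\frac{\binom nt}{\binom kt}.$$
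The quantity $\binom{p-1}{t-1}\big(\frac{t-1}{p-1}\big)^{t-1}$ is non-decreasing in $p$, and is $\gg2^t/\sqrt t$ at $p=2t-1$. Dividing the two estimates gives the result. ∎

## 5. Configurations for targets near the mean

We now prove Theorem 1.1. Its lower bound is a one-sided relative of the Beck–Fiala problem (see [BN]), although we use no result on that problem. The upper bound adapts the standard Hadamard example from discrepancy theory. The next lemma lets us keep the blocks at order exactly $k$.

**Lemma 5.1.** *If $1/5\le k/N\le4/5$, there are $O(\log N)$ subsets of $[N]$ of order $k$ whose indicator vectors have $(k/N)\mathbf 1$ in their convex hull.*

*Proof.* We partition $[N]$ into at most $100+11\log_2N$ atoms with the following property. Whenever $0\le k\le N$ and $\beta=k/N$ satisfies $|\beta-\frac12|\le\frac3{10}+\frac{10}N$, some random union of atoms has order exactly $k$ and contains each point with probability $\beta$. Carathéodory's theorem then gives the lemma.

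For $N\le100$ use singletons. Otherwise set aside $s\in\{10,11\}$ singletons, with $N-s$ even. Pair up the other points, and partition the set of pairs inductively.

Since $1\le\beta s\le s-1$, there is a random integer $J\in[0,s]$ with $J\equiv k\pmod2$, $\mathbb EJ=\beta s$ and $|J-\beta s|\le2$. Choose $J$ of the singletons uniformly, and choose $(k-J)/2$ pairs by induction. The induction applies because the proportion changes by at most $2/(N-s)\le10/N$, while $N$ is at least halved. Every point is chosen with probability $\beta$. ∎

*Proof of Theorem 1.1.* Assume $k\le n/2$, and put $t_1=\lceil\mu+2\sigma\rceil\ge t$. As $\sigma\ge\Delta_0/2$ is large, Chebyshev and Berry–Esseen give $1\ll\mathbb P(M\ge t_1)\le1/4$. So $t\le\min(k,p)$, and the Main Theorem gives
$$L\le L(n,k,p,t_1)\ll\bar p\ll\sigma^2n/k.\tag{9}$$

*Lower bound.* Given a design $B_1,\dots,B_j$, put $u=\mu+\Delta/2$. The polytope
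$$\{x\in[0,1]^X:\ x(X)=un/k,\ x(B_i)=u\text{ for all }i\}$$
contains a constant vector. So it has a vertex, and a vertex has at most $j+1$ fractional coordinates. Apply Lemma 3.9 to it with $\theta=25/\Delta$ and $\Psi=j+1$. The resulting set is losing, and so
$$\frac{\Delta n}{2k}\le\frac{3200(j+1)}\Delta+4\sqrt\Delta .$$
For $\Delta\ge64$ this gives $j\gg\Delta^2n/k$.

*Upper bound.* By (9) we may assume $\Delta\le c_0\sigma$ for a small absolute constant $c_0$. For a draw $D$ put $f(S)=|D\cap S|-q|S|$. A block $B$ of order $k$ wins exactly when $f(B)\ge\Delta$.

Divide $X$ into parts with orders in $[2k,4k)$. Some part has $f\ge0$. So it suffices to place on each part $U$ a family of $O(\Delta^2+\log k)$ blocks, one of which wins whenever $f(U)\ge0$.

Let $S\subseteq U$ with $|S|\le|U|/20$. Apply Lemma 5.1 to $U\setminus S$ twice: once with order $k$, and once with order $k-|S|$, adjoining $S$ to the sets obtained. Since $f(U\setminus S)\ge-f(S)$, averaging shows that one of these $O(\log k)$ blocks has $f\ge|f(S)|/4$. Call them the *tests* for $S$.

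Put $w=\lceil n/(4\bar p)\rceil$. Then $qw$ is at distance at least $1/4$ from the integers, so every $w$-set has $|f|\ge1/4$. Let $m$ be the least power of $2$ with $\sqrt m\ge800\Delta$. For small $c_0$, (2) gives $mw\le|U|/20$.

Choose disjoint $w$-sets $E_1,\dots,E_m\subseteq U$, with union $E$. Choose $Z\subseteq U\setminus E$ of order $k-mw/2$, and cut it into $20$ sets of order at most $|U|/20$. Fix a Hadamard matrix of order $m$ whose first row is constant. Our blocks are:

- the tests for $E$ and for the $20$ pieces of $Z$;
- for each later row of the matrix and each sign, the set $Z\cup H$, where $H$ is the union of the $E_i$ at which that row has that sign.

Suppose no test wins. Then $|f(E)|<4\Delta$ and $|f(Z)|<80\Delta$. The vector $(f(E_i))_i$ has squared length at least $m/16$. By orthogonality, its inner product with some row has modulus at least $\sqrt m/4\ge200\Delta$. That row is not the first. One of its two sets $H$ therefore has $f(H)\ge98\Delta$, and $Z\cup H$ wins. ∎

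## 6. Conclusion

When $0<\pi\le1/4$, guaranteeing a win costs about $\min(p,n-p)$ times as much as buying one expected win, up to the stated factors in $\kappa$. The remaining problem is to locate $\pi L/\bar p$ between $1/\kappa$ and $\kappa\log\kappa$. This includes finding the order of the Turán densities of complete hypergraphs of large uniformity. We also do not know the correct order of $L$ in the part of Theorem 1.1 where $\Delta^2$ is much smaller than $\log\bar k$.
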